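# WHICH PAIRS SUFFICE? RIGIDITY AND ZERO-SUPPORT PREDICTION FROM UNPAIRED PERTURBATION SCREENS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A combinatorial screen measures cell populations under $K$ single perturbations and some pairs. It uses one dose and never observes a cell twice. We determine when such data predict all remaining combinations under a shared-generator flow, in which each perturbation contributes a smooth velocity field and growth rate on $\mathbb R^d$. The fields are nonparametric and need not commute. For generic systems at weak doses, the screen determines every unmeasured population to the same order of accuracy as the measured ones if and only if its graph of pairs has at least $dK$ edges and is rigid in the sense of rank-$d$ symmetric matrix completion. Such a screen also recovers the fields, and hence the responses of individual cells, with a bias smaller than every power of the dose. Thus $(d+1)K$ perturbed populations suffice. No smaller design has this property, even with other doses or larger combinations. For every other pair screen, we characterize the unmeasured interactions that remain predictable at leading order. At full dose, under additional conditions on the flow, we prove that every $(2d+1)$-edge-connected screen identifies the fields exactly.

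## 1 INTRODUCTION

Suppose a laboratory perturbs each of a thousand genes and can afford ten thousand of the half-million pairs. Which pairs should it measure? Will they determine the effect of an unmeasured pair, or of five genes together? Can they reveal how an individual cell would respond, although sequencing destroys the cell?

Anonymous (2027) calls the prediction of an unmeasured transition *zero-support prediction* and proposes Mechanism-Preserving Transport (MPT) for it. MPT assigns a vector field to each perturbation and integrates the sum of the active fields. That paper's identification theorem starts from observed velocities. Its single-cell experiment has only unpaired populations, and it notes that endpoint data do not meet the theorem's premises.

The gap is substantial. For $d\ge2$, infinitely many fields carry a control population to a given perturbed population, and they predict different combinations. Dose expansions suggest a second obstacle. Accuracy of order $k$ involves $k$-way interactions, whose number grows like $K^k$.

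We show that linearly many pairs overcome both obstacles. At each cell state, the interaction of two weak perturbations is one linear equation in their velocities. These equations form a rigidity matrix on the graph of measured pairs. A rigid graph leaves only an infinitesimal rotation undetermined. Redundant edges detect that rotation at the next order, and the resulting estimate then improves itself to every order.

Our contributions are:

- **A complete criterion for pair screens.** Theorem 1 characterizes the screens that predict all combinations without loss of order. It also shows that the optimal size over all designs is exactly $(d+1)K$.
- **The information in other screens.** Theorem 2 decides, pair by pair, which missing interactions are determined at leading order.
- **Exact identification at full dose.** Theorem 3 removes the weak-dose assumption for a class of flows that advance a common coordinate.

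## 2 RELATED WORK

Von Kügelgen et al. (2025) prove extrapolation for perturbations that shift a Gaussian latent variable. Their result allows an unknown decoder and arbitrary doses, but the perturbations commute. Other guarantees use latent causal models with polynomial mixing (Zhang et al., 2023), known factorizations (Bravo-Hermsdorff et al., 2023), or sparse and low-rank outcomes (Agarwal et al., 2023). We assume that smooth generators add.

Weinreb et al. (2018) describe the ambiguities that rotation and growth create for snapshot data. Nguyen & Malysheva (2026) study drift identification from sequences of snapshots. The closest nonparametric result is that of Botvinick-Greenhouse & Yang (2026). They identify one map from its action on more than $2d+1$ generic densities, or on a suitable time series. In a screen, each measured map acts on one density and the queried map acts on none. Identification must therefore come from relations between different maps.

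Norman et al. (2019) predict genetic interactions by matrix completion. Xu et al. (2024) test interactions through log density ratios and assume that their test statistics form a low-rank matrix. We use the same log ratio and derive its algebraic structure from the dynamics.

The matroid that appears is due to Kalai (1985). Singer & Cucuringu (2010), Jackson et al. (2014), and Garamvölgyi et al. (2025) develop it for matrix completion. Testing motions against stresses is an idea from second-order rigidity (Connelly & Whiteley, 1996), although our pairing is different. The full-dose proof uses layer stripping, as in Uhlmann & Vasy (2016), and a count related to matroid base packing (Edmonds, 1965).

## 3 SETTING

### 3.1 SHARED DYNAMICS

Fix $d\ge2$. A *system* $\theta=(\ell,v,g)$ consists of a control density $\rho_0=e^\ell$, bounded fields $v_1,\dots,v_K$, and growth rates $g_1,\dots,g_K$, all smooth on $\mathbb R^d$. For a code $\alpha\in\mathbb R^K$ and a $K$-tuple such as $v$, write $v_\alpha=\sum_i\alpha_iv_i$. The population $\rho_\alpha$ is the time-one solution of

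$$\partial_t\rho=-\operatorname{div}(\rho v_\alpha)+g_\alpha\rho,\qquad \rho|_{t=0}=\rho_0. \tag{1}$$

A cell at $x$ moves to $T_\alpha x$, where $T_\alpha$ is the time-one flow of $v_\alpha$. MPT is the case $g=0$. The growth terms allow perturbations to affect division and death as well.

Fields act on functions by $vf=\langle v,\nabla f\rangle$. Define the scores and their gradients by

$$s_i=g_i-\operatorname{div}v_i-v_i\ell,\qquad p_i=\nabla s_i .$$

Along (1), $h=\log(\rho/\rho_0)$ satisfies $\partial_th+v_\alpha h=s_\alpha$. Hence

$$h_\alpha(x):=\log\frac{\rho_\alpha(x)}{\rho_0(x)}=\int_0^1s_\alpha(T_{-t\alpha}x)\,dt. \tag{2}$$

### 3.2 OBSERVATIONS AND QUERIES

A *design* is a finite set $A\subset\mathbb R^K\setminus\{0\}$. At dose $\varepsilon$, it supplies $\rho_0$ and the densities $\rho_{\varepsilon\alpha}$, $\alpha\in A$, on a fixed closed cube $W$. A query asks for $\rho_{\varepsilon\gamma}$ on $W$, for any $\gamma\in\mathbb R^K$. Queries thus include combinations, multiples of the dose, and reversals.

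For a simple graph $G=([K],E)$, the *pair screen* is

$$A_G=\{e_i:i\in[K]\}\cup\{e_i+e_j:ij\in E\}.$$

### 3.3 EVALUATION CRITERION

A set of systems is *bounded* if its fields are uniformly bounded, and each derivative of $(\ell,v,g)$, including order zero, is uniformly bounded on each compact set. A *competitor* is a bounded family $(\tilde\theta_\varepsilon)_{0<\varepsilon\le1}$. It may depend arbitrarily on the dose and need not be close to $\theta$.

For a family of functions $f=(f_\varepsilon)$, put

$$\operatorname{ord}f=\sup\{m:\ \sup_W|f_\varepsilon|=O(\varepsilon^m)\text{ as }\varepsilon\to0\}.$$

The *fit* of a competitor is $a=\min_{\alpha\in A\cup\{0\}}\operatorname{ord}(\tilde\rho_{\varepsilon\alpha}-\rho_{\varepsilon\alpha})\in[0,\infty]$. The design is *lossless* at $\theta$ if every competitor satisfies

$$\operatorname{ord}(\tilde\rho_{\varepsilon\gamma}-\rho_{\varepsilon\gamma})\ge a\qquad\text{for every }\gamma\in\mathbb R^K. \tag{3}$$

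In words, a model that fits the training populations to some order fits every query to that order.

A statement holds for *generic* systems if it holds on a set that is open and dense for uniform convergence of all derivatives on $W$. This set may depend on the design.

## 4 WHICH SCREENS PREDICT EVERY COMBINATION?

Expanding (2) gives the interaction of two perturbations:

$$I_{ij}:=\log\frac{\rho_{\varepsilon(e_i+e_j)}\,\rho_0}{\rho_{\varepsilon e_i}\,\rho_{\varepsilon e_j}}=-\frac{\varepsilon^2}2\,b_{ij}(v)+O(\varepsilon^3),\qquad b_{ij}(y):=\langle y_i,p_j\rangle+\langle y_j,p_i\rangle. \tag{4}$$

The singles reveal $p$ to leading order. Each measured pair therefore gives one linear equation in the velocities at each state.

For generic $p\in(\mathbb R^d)^K$, the linear forms $b_{ij}$ define the symmetric completion matroid. A pair $ij$ is *linked* in $G$ if $b_{ij}$ lies in the span of the forms indexed by $E$. The graph is *$d$-completable* if every pair is linked, including those with $i=j$. Its *redundancy* $\sigma(G)$ is $|E|$ minus the rank of its forms.

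For $K\ge d$, the common kernel of all the forms consists of the tuples $y_i=\Omega p_i$ with $\Omega$ skew-symmetric. Completability then means that the edge forms have rank $dK-\binom d2$. One rank computation at a random $p$ tests it.

**Theorem 1 (Lossless screens).** *Let $K\ge2d+1$. For generic systems:*

*(a) The pair screen $A_G$ is lossless if and only if $G$ is $d$-completable and $|E|\ge dK$. If either condition fails, (3) fails for an unmeasured pair.*

*(b) If both conditions hold, every competitor of fit $a$ satisfies*

$$\operatorname{ord}(\tilde v-v)\ge a-3,\qquad \operatorname{ord}(\tilde g-g)\ge a-3.$$

*(c) No design with fewer than $(d+1)K$ codes is lossless, and some pair screens with exactly $(d+1)K$ codes are lossless.*

**Remark (Choosing the pairs).** An optimal screen measures all pairs among $2d+1$ genes and pairs each later gene with any $d$ earlier ones. For $d=10$ and $K=1000$, it uses 10,000 of the 499,500 pairs. By contrast, a screen that crosses two disjoint gene sets is never lossless. Taking $y_i=p_i$ on one side and $y_i=-p_i$ on the other shows that its graph is not completable.

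The proof has three steps. Completability reduces the velocity error to $\Omega(x)p_i(x)$. Any $\binom d2$ redundant edges then generically detect $\Omega(x)$ through the cubic term of (2). Finally, all remaining terms are bounded by the error itself times an additional power of the dose, so they can be absorbed. Appendices A.1–A.4 give the details.

**Corollary 1 (Finitely many cells).** *In the setting of Theorem 1(b), let $\theta$ lie in a known bounded set. For each $\alpha\in A_G\cup\{0\}$, observe an independent Poisson process of intensity $n\rho_{\varepsilon\alpha}$ on a neighborhood of $W$, where $n=\varepsilon^{-\kappa}$ and $\kappa>0$. For each $\eta>0$, there is an estimator such that, for every $\gamma$, with probability tending to one,*

$$\sup_W|\hat\rho_{\varepsilon\gamma}-\rho_{\varepsilon\gamma}|\le n^{-1/2+\eta},\qquad \sup_W\big(|\hat v-v|+|\hat g-g|\big)\le\varepsilon^{-3}n^{-1/2+\eta}.$$

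**Remark (No polynomial bias).** The first exponent is the one available from measuring the query directly. It holds for every $\kappa$, so the same screen resolves interactions of higher and higher order as cells are added. No design improves the exponent $3$ in the second bound (Appendix A.5).

**Corollary 2 (Exact recovery in neural families).** *In the setting of Theorem 1(b), let $\theta$ belong to a bounded family $(\theta_\nu)$ indexed by a compact cube and jointly real-analytic in $(\nu,x)$. For every sufficiently small $\varepsilon>0$, each $\theta_\nu$ that reproduces the observed populations equals $\theta$.*

Examples include tanh networks with a fixed architecture and bounded weights. The admissible dose depends on the family, but the screen does not.

The necessity statements in Theorem 1 use competitors with growth. Excluding growth can save at most one population per gene.

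**Proposition 1 (Transport alone).** *Let $K\ge2d+1$, and require $g=0$ for both systems and competitors. For generic such systems, the screens of Theorem 1(b) remain lossless and satisfy its bounds. No design with fewer than $dK$ codes is lossless.*

## 5 WHAT DO OTHER SCREENS DETERMINE?

By (4), an interaction has size $\varepsilon^2$. A prediction error of order two is therefore as large as the error from ignoring the interaction.

**Theorem 2 (Linked pairs and residual ambiguity).** *Let $G$ be any graph, $ij\notin E$ a pair of distinct vertices, and $\gamma=e_i+e_j$. For generic systems:*

*(a) If $ij$ is linked, every competitor of fit $a$ has $\operatorname{ord}(\tilde\rho_{\varepsilon\gamma}-\rho_{\varepsilon\gamma})\ge\min(a,3)$.*

*(b) If $ij$ is not linked, some competitor of fit at least $3$ has $\operatorname{ord}(\tilde\rho_{\varepsilon\gamma}-\rho_{\varepsilon\gamma})=2$. If also $\sigma(G)=0$, its fit can exceed any prescribed integer.*

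*(c) If $K\ge d$ and $\sigma(G)<\binom d2$, there are competitors of arbitrarily large fit with $\operatorname{ord}(\tilde v-v)=0$.*

**Remark (Populations and individual cells).** A completable graph with $dK-1$ edges predicts the leading interaction of every pair. Its velocities nevertheless remain ambiguous by a constant amount at every polynomial precision. Adding any one edge removes that ambiguity.

**Remark (The Norman design).** The experiment of Anonymous (2027) has $K=24$ and $d=48$. When $K\le d$, all the forms $b_{ij}$ are independent. Part (b) then says that model (1) determines no heldout interaction at any polynomial precision. This statement concerns the design. It does not account for that experiment's errors, which involve finite networks, no growth, and strong doses.

## 6 CAN THE FIELDS BE IDENTIFIED AT FULL DOSE?

Now set $\varepsilon=1$ and observe the densities on all of $\mathbb R^d$. Call a system a *shift at infinity* if $\rho_0$ is integrable and, outside some bounded set, each $v_i$ is constant and each $g_i$ vanishes. The set and the constants are unknown. Let $C_b^\infty$ be the Fréchet space of smooth functions that are bounded together with each derivative.

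**Theorem 3 (Exact identification).** *Let $K\ge2$ and let $G$ be $(2d+1)$-edge-connected. Let $(\ell,v,g)$ be a shift at infinity such that:*

1. *some smooth function $\tau$ satisfies $v_i\tau>0$ everywhere, for every $i$;*
2. *for each $x$, the points $T_{-\alpha}x$, $\alpha\in A_G$, are distinct.*

*Then, for $f$ in a residual subset of $C_b^\infty$, the populations indexed by $A_G\cup\{0\}$ determine $(\ell+f,v,g)$ among all shifts at infinity.*

**Remark (Scope).** For $K\ge2d+2$, such graphs exist with $\lceil(d+\frac12)K\rceil$ edges (Harary, 1962). Conditions 1 and 2 restrict only the true system. They hold, for example, if the first components of the $v_\alpha$ are distinct positive constants. The other components may then be arbitrary on a bounded set. The theorem gives no error rate, so it is consistent with the failure of bipartite screens in Theorem 1.

**Remark (Why a condition at infinity is needed).** If the fields are constant with positive integer first components, adding $\cos(2\pi x_1)$ to $g_1$ changes none of the observed integrals (2).

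## 7 LIMITATIONS

The sharp results are asymptotic in the dose and assume bounds on derivatives of all orders. They determine exponents. The constants depend on the system, the query, $K$, and $d$, and may be large. Recovering individual responses requires at least about $\varepsilon^{-6}$ cells per condition. The estimator in Corollary 1 is not shown to be computationally efficient, and we report no experiments.

The model assumes fully observed states, deterministic motion, and additive generators. With growth, cell abundances must be measured as well as normalized distributions. Without growth, we locate the optimal design size only between $dK$ and $(d+1)K$. At full dose, our condition is sufficient, and we do not claim that it is necessary.

## 8 CONCLUSION

Shared generators allow an unpaired, one-dose screen to determine both unmeasured combinations and individual responses. At weak doses, a pair screen does this without loss exactly when its graph is completable and has at least $d$ edges per gene. Given the state dimension, both conditions can be checked before any cell is measured.

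## A PROOFS

We first reduce losslessness to linear algebra at a single state, then solve that problem for graphs. The full-dose argument in Appendix A.7 is independent of this reduction.

### A.1 ORDERS AND GENERICITY

All families in A.1–A.6 are bounded in $C^k(W)$ for every $k$. Write $\mathcal O_m$ for any such family of order at least $m$. Sums of $\mathcal O_m$ terms, and their products with bounded families, are again $\mathcal O_m$. A smooth function is *nowhere flat* if its Taylor series is nonzero at every point of $W$.

**Lemma 1 (Differentiation and division).** *We have $\operatorname{ord}\nabla f\ge\operatorname{ord}f$. If $\delta$ is nowhere flat and independent of $\varepsilon$, then $\operatorname{ord}(\delta f)=\operatorname{ord}f$.*

*Proof.* The interpolation inequality $\|f\|_{C^1}\le C_k\|f\|_{C^0}^{1-1/k}\|f\|_{C^k}^{1/k}$ on $W$ (Nirenberg, 1959) gives the first claim as $k\to\infty$.

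By compactness, there is an $r$ such that $\max_{|\beta|\le r}|\partial^\beta\delta|$ is bounded away from zero on $W$. For $x\in W$ and small $t$, take a subcube of $W$ with side $t$ and corner $x$. Taylor's formula and equivalence of norms on polynomials of degree at most $r$ give a point of this subcube where $|\delta|\ge ct^r$, with $c>0$ independent of $x$ and $t$. Therefore

$$\sup_W|f|\le Ct^{-r}\sup_W|\delta f|+Ct\sup_W|\nabla f|.$$

Suppose $m=\operatorname{ord}f<m'=\operatorname{ord}(\delta f)$. Take $t=\varepsilon^\eta$ with $\eta>0$ and $r\eta<m'-m$. Then $m\ge\min(m'-r\eta,m+\eta)>m$, a contradiction. The opposite inequality is immediate. □

Let $S_i=\nabla^2s_i$. The *jet* of the system at $x$ is $J(x)=(v_i,Dv_i,p_i,S_i)_{i\in[K]}$. It ranges over a vector space in which the only constraint is symmetry of the $S_i$.

**Lemma 2 (Generic jets).** *For a nonzero polynomial $\delta$ on this space, $\delta\circ J$ is nowhere flat for generic systems. The same holds within the class $g=0$.*

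*Proof.* Openness follows from the compactness bound in Lemma 1. For density, approximate $(\ell,v,g)$ on $W$ by polynomials, retaining $g=0$ if required. Fix $x_0\in W$.

Adding cubic polynomials in $x-x_0$ to the $v_i$ changes $J(x_0)$ by a linear map, which is triangular and onto. The affine terms set $v_i$ and $Dv_i$. The divergences of the quadratic and cubic terms then set $p_i$ and $S_i$. An arbitrarily small addition thus makes $\delta(J(x_0))\ne0$. Now $\delta\circ J$ is a nonzero polynomial, so it is nowhere flat. Finally, cut off the fields outside a neighborhood of $W$. □

In particular, for generic systems, any given nonzero polynomial in $J$ is nonzero at some interior point of $W$.

### A.2 THE DIFFERENCE OF TWO SYSTEMS

Define

$$r_\alpha=\nabla(v_\alpha s_\alpha)=(Dv_\alpha)^\top p_\alpha+S_\alpha v_\alpha,$$

which is quadratic in $\alpha$. For $\lambda\in\mathbb R^K$ and $y,z\in(\mathbb R^d)^K$, set

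$$F_\alpha(\lambda,y,z)=\lambda_\alpha+\langle y_\alpha,p_\alpha\rangle+\langle z_\alpha,r_\alpha\rangle.$$

Write $b(y)$ for the full symmetric matrix $(b_{ij}(y))$, so that $\langle y_\alpha,p_\alpha\rangle=\frac12\alpha^\top b(y)\alpha$.

For a competitor, put

$$q=\tilde s-s,\qquad w=\tilde v-v,\qquad \Delta_\alpha=\varepsilon^{-1}(\tilde h_{\varepsilon\alpha}-h_{\varepsilon\alpha}).$$

The densities are uniformly bounded above and away from zero on $W$. Hence

$$\operatorname{ord}(\tilde\rho_{\varepsilon\alpha}-\rho_{\varepsilon\alpha})=\operatorname{ord}(\tilde\ell-\ell+\varepsilon\Delta_\alpha). \tag{5}$$

A fit of $a$ therefore gives $\operatorname{ord}(\tilde\ell-\ell)\ge a$ and $\operatorname{ord}\Delta_\alpha\ge a-1$ for $\alpha\in A$.

**Lemma 3 (Leading difference).** *Let $\mu=\min\{\operatorname{ord}q,\ 1+\operatorname{ord}b(w),\ 2+\operatorname{ord}w\}$. For every $\alpha\in\mathbb R^K$,*

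$$\Delta_\alpha=F_\alpha\Big(q,-\frac\varepsilon2w,\frac{\varepsilon^2}6w\Big)+\mathcal O_{\mu+1}. \tag{6}$$

*In particular, $\operatorname{ord}\Delta_\alpha\ge\mu$.*

*Proof.* For every $N$, Taylor's formula in (2) gives

$$\varepsilon^{-1}h_{\varepsilon\alpha}=\sum_{k<N}\frac{(-\varepsilon)^k}{(k+1)!}\,v_\alpha^ks_\alpha+\mathcal O_N, \tag{7}$$

uniformly over bounded sets of systems. Each difference $\tilde v_\alpha^k\tilde s_\alpha-v_\alpha^ks_\alpha$ is a sum of bounded multiples of $q$, $w$, and their derivatives. By Lemma 1, it is $\mathcal O_{\mu-2}$. Since $N$ is arbitrary, everything after the first three terms contributes $\mathcal O_{\mu+1}$ to $\Delta_\alpha$.

The differences for $k=1$ and $k=2$ are exactly

$$R_\alpha:=\langle w_\alpha,p_\alpha\rangle+\tilde v_\alpha q_\alpha\qquad\text{and}\qquad\langle w_\alpha,r_\alpha\rangle+\tilde v_\alpha R_\alpha .$$

Here $q=\mathcal O_\mu$ and $R_\alpha=\mathcal O_{\mu-1}$. Thus $\varepsilon\tilde v_\alpha q_\alpha$ and $\varepsilon^2\tilde v_\alpha R_\alpha$ are both $\mathcal O_{\mu+1}$. The remaining terms are those in (6), and each is $\mathcal O_\mu$. □

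### A.3 STRESSES DETECT ROTATIONS

Assume $K\ge d$ and that $p$ is generic. We first verify that

$$\ker b=\{(\Omega p_i)_i:\Omega^\top=-\Omega\}.$$

Every such tuple lies in the kernel. Conversely, if $b(y)=0$, define $\Omega$ by $\Omega p_i=y_i$ for $i\le d$. This matrix is skew. Every $y_j-\Omega p_j$ is then orthogonal to $p_1,\dots,p_d$, so it vanishes.

Call a design $A$ *determining at $J$* if

$$\big[\,b(z)=0\ \text{ and }\ F_\alpha(\lambda,y,z)=0\ \ \forall\alpha\in A\,\big]\quad\Longrightarrow\quad\lambda=0,\quad b(y)=0,\quad z=0. \tag{8}$$

Write the two sides as $P(J)\xi=0$ and $C(J)\xi=0$, where $\xi=(\lambda,y,z)$. Both matrices are polynomial in $J$. Linear algebra over the field of rational functions gives exactly one of two alternatives:

- **(I)** $\delta C=BP$ for a nonzero polynomial $\delta$ and a polynomial matrix $B$.
- **(II)** Some polynomial vector $\xi(J)$ satisfies $P\xi\equiv0$ and $C\xi\not\equiv0$.

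In case (I), implication (8) holds for almost every $J$, and we call $A$ *determining*. In case (II), it fails for almost every $J$.

For a pair screen, the equations of the singles determine $\lambda$ from $y$ and $z$. The pair equations then become

$$b_{ij}(y)+c_{ij}(z)=0\qquad(ij\in E), \tag{9}$$

where $c_{ij}(z)=\langle z_i+z_j,r_{e_i+e_j}\rangle-\langle z_i,r_{e_i}\rangle-\langle z_j,r_{e_j}\rangle$.

A *stress* is a linear dependence $\omega\in\mathbb R^E$ among the edge forms. Equivalently, $\sum_{j:ij\in E}\omega_{ij}p_j=0$ at each vertex $i$. Stresses form a space of dimension $\sigma(G)$. Pair them with skew matrices by

$$X(\omega,\Omega)=\sum_{ij\in E}\omega_{ij}\,c_{ij}(\Omega p).$$

**Lemma 4 (Stress–rotation pairing).** *If $\sigma(G)\le\binom d2$, then $X$ has rank $\sigma(G)$ for almost every $J$.*

*Proof.* Fix a generic $p$. The minors of $X$ are polynomials in $(v,Dv,S)$, so it suffices to find one choice with full rank. Set $Dv=0$. Then

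$$c_{ij}(z)=\langle z_j,S_iv_i\rangle+\langle z_i,S_jv_j\rangle+\langle z_i+z_j,S_iv_j+S_jv_i\rangle.$$

For $z=\Omega p$, the first two terms cancel when summed against a stress. This leaves

$$X(\omega,\Omega)=\sum_{ij\in E}\omega_{ij}\,\big\langle\Omega(p_i+p_j),\ S_iv_j+S_jv_i\big\rangle. \tag{10}$$

Suppose the maximal rank over $(v,S)$ is less than $\sigma(G)$. It is attained on a nonempty open set $\mathcal U$. At any point of $\mathcal U$, choose nonzero $\omega$ and $\Omega$ in the left and right kernels. The right kernel is nonzero because $\sigma(G)\le\binom d2$.

The rank is constant on $\mathcal U$, so $\Omega$ extends locally to a smooth right-kernel vector. Differentiate its kernel equation and pair with $\omega$. It follows that the derivative of (10) in $(v,S)$, with $\omega$ and $\Omega$ held fixed, vanishes at the chosen point.

Consider the subgraph formed by the edges on which $\omega\ne0$, and let it have $m$ vertices. Any $d$ of the $p_j$ are independent, so its degrees are at least $d+1$. Its forms have rank at most $dm-\binom d2$, and its redundancy is at most $\binom d2$. It therefore has at most $dm$ edges. Some vertex $i$ thus has a neighbor set $\mathcal N$ in this subgraph with $d+1\le|\mathcal N|\le2d$.

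Put $\zeta_j=\omega_{ij}\Omega(p_i+p_j)$ for $j\in\mathcal N$. Vanishing of the derivatives in $S_i$ and $v_i$ gives

$$\sum_{j\in\mathcal N}\big(\zeta_jv_j^\top+v_j\zeta_j^\top\big)=0,\qquad\sum_{j\in\mathcal N}S_j\zeta_j=0. \tag{11}$$

We show that such equations can hold only on a null set. Let $k=\operatorname{rank}\Omega>0$. The vectors $p_i+p_j$, $j\in\mathcal N$, span $\mathbb R^d$, so the $\zeta_j$ span $Z=\operatorname{im}\Omega$. As $v$ varies, the first sum in (11) ranges over all symmetric forms that vanish on $Z^\perp\times Z^\perp$. As $S$ varies, the second sum ranges over $\mathbb R^d$. For fixed $\zeta$, (11) therefore defines a linear subspace of codimension

$$k(d-k)+\binom{k+1}2+d.$$

Skew matrices of rank $k$ form a manifold of dimension $k(d-k)+\binom k2$. The weights $(\omega_{ij})_{j\in\mathcal N}$ satisfy the stress equation at $i$, so they have $|\mathcal N|-d\le d$ parameters. The codimension exceeds the total number of parameters by at least $k$. The union of these subspaces consequently has measure zero.

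There are finitely many choices of $i$, $\mathcal N$, and $k$. The resulting null sets cannot cover $\mathcal U$, a contradiction. □

**Proposition 2 (Determining designs).** *A determining design has at least $(d+1)K$ codes. The screen $A_G$ is determining if and only if $G$ is $d$-completable and $|E|\ge dK$. For $K\ge2d+1$, such graphs exist with $|E|=dK$.*

*Proof.* The triples with $b(z)=0$ form a space of dimension $(d+1)K+\binom d2$. Those satisfying the right side of (8) form a space of dimension $\binom d2$. At least $(d+1)K$ equations are therefore needed. For a pair screen, this means $|E|\ge dK$. Taking $z=0$ in (9) shows that completability is also necessary.

Conversely, adding codes preserves (8). We may therefore delete redundant edges until $|E|=dK$ and $\sigma(G)=\binom d2$. Suppose the left side of (8) holds, so that $z=\Omega p$. Summing (9) against stresses gives $X(\cdot,\Omega)=0$, and Lemma 4 gives $\Omega=0$. Completability then gives $b(y)=0$, and the singles give $\lambda=0$.

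For existence, take the complete graph on $\{0,1,\dots,d,1',\dots,d'\}$. This size is familiar from factor analysis (Anderson & Rubin, 1956). Let $p_i=p_{i'}$ be the $i$th coordinate vector, and let $p_0=(1,\dots,1)$. Suppose all edge forms vanish on $y$, and let $Y,Y'$ have rows $y_i,y_{i'}$.

The edges $ik$ make $Y$ skew off its diagonal. The edges $i'k$ give $Y'=-Y^\top$. The edges $0i$ and $0i'$ determine $y_0$ and equate the row sums of $Y$ and $Y'$, which forces $Y_{ii}=0$. The kernel thus has dimension at most $\binom d2$. This bound persists for generic $p$, so the graph is completable. It has $d(2d+1)$ edges.

Attaching a new vertex by $d$ edges determines its $y$-vector and preserves completability. Repeating this gives $dK$ edges. □

### A.4 PROOF OF THEOREM 1

By Proposition 2, it suffices to show that, generically, determining designs are lossless and satisfy (b), while other designs are not lossless.

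**Determining designs.** Take $\delta$ from alternative (I) and assume that $\delta\circ J$ is nowhere flat. This is generic by Lemma 2. For a competitor of fit $a$, set

$$\xi=\Big(q,-\frac\varepsilon2w,\frac{\varepsilon^2}6w\Big).$$

By definition, $\operatorname{ord}(C\xi)=\mu$. The entries of $P\xi$ are

$$\frac{\varepsilon^2}6b(w)=\mathcal O_{\mu+1}\qquad\text{and}\qquad F_\alpha(\xi)=\Delta_\alpha+\mathcal O_{\mu+1}\quad(\alpha\in A).$$

The identity $\delta C\xi=BP\xi$ and Lemma 1 give

$$\mu\ge\min(a-1,\ \mu+1).$$

Hence $\mu\ge a-1$, including when either quantity is infinite. Lemma 3 and (5) now give (3) for every $\gamma$. Moreover, $\operatorname{ord}w\ge\mu-2\ge a-3$. The formula $g_i=s_i+\operatorname{div}v_i+v_i\ell$ gives the same bound for growth.

**Other designs.** Take $\xi=(\lambda,y,z)$ from alternative (II). The complete pair screen is determining by Proposition 2. Thus $F_\gamma(\xi(J))$ is a nonzero polynomial for some single or pair $\gamma$, necessarily outside $A$. For generic systems, it is nonzero at an interior point $x_0$ of $W$.

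Multiply $\xi(J(x))$ by a smooth cutoff equal to one at $x_0$. Define a competitor by

$$\tilde\ell=\ell,\qquad\tilde s=s+\varepsilon^2\lambda,\qquad\tilde v=v+6z-2\varepsilon y. \tag{12}$$

These equations determine $\tilde g$. Since $b(z)=0$, we have $\mu\ge2$, and (6) gives $\Delta_\alpha=\varepsilon^2F_\alpha(\xi)+\mathcal O_3$. By (5), the fit is at least $4$, while the error at $\gamma$ has order $3$. For a pair screen, $\gamma$ must be an unmeasured pair. □

### A.5 SAMPLING, ANALYTIC FAMILIES, AND TRANSPORT ALONE

**Proof of Corollary 1.** Estimate each density with a smooth, compactly supported kernel of bandwidth $t=n^{-\eta'}$. With sufficiently many vanishing moments, the bias is $O(n^{-1/2})$. The expected squared $H^d(W)$ norm of the stochastic error is $O(n^{-1}t^{-3d})$. For small $\eta'$, Sobolev embedding and Markov's inequality bound the uniform error by $e_n=n^{-1/2+\eta/2}$ with probability tending to one.

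Choose a system in the known bounded set whose observed densities lie within $2e_n$ of these estimates. On the preceding event, such a system exists, and its densities lie within $3e_n$ of the truth.

Fix one of the errors in the corollary. For each $\varepsilon$, consider all systems in the bounded set whose observed densities lie within $3e_n$ of the truth. Select one that attains at least half the worst error. The selections form a competitor of fit at least $\kappa(1-\eta)/2$, and Theorem 1 gives the stated bound. □

To see that the exponent $3$ is optimal, take any design. Choose $\psi$ supported in the interior of $W$ and a skew $\Omega$ with $\psi\Omega p\not\equiv0$. Put $\tilde\ell=\ell$, $\tilde s=s$, and $\tilde v=v+\varepsilon^c\psi\Omega p$, where $c\ge0$. Lemma 3 gives fit at least $c+3$. For small $\varepsilon$, the densities agree outside $W$. The Kullback–Leibler divergence between the Poisson experiments is therefore $O(n\varepsilon^{2c+6-o(1)})$. It tends to zero when $c>\kappa/2-3$. No estimator then has velocity error $o(\varepsilon^c)$ in probability at both systems.

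**Proof of Corollary 2.** The functions

$$\Phi(\varepsilon,\nu)=\sum_{\alpha\in A_G\cup\{0\}}\int_W(\rho^\nu_{\varepsilon\alpha}-\rho_{\varepsilon\alpha})^2,\qquad\Gamma(\nu)=\int_W|\theta_\nu-\theta|^2$$

are analytic, and $\Gamma(\nu)=0$ implies $\theta_\nu=\theta$. If the conclusion fails, the semianalytic set $\{\Phi=0,\ \Gamma>0,\ \varepsilon>0\}$ has a limit point with $\varepsilon=0$.

The curve selection lemma states that each limit point of a semianalytic set is the endpoint of an analytic arc in that set (Łojasiewicz, 1965). Along such an arc, $\varepsilon$ and $\Gamma$ are nonzero analytic functions. Near the endpoint, $\varepsilon$ is therefore monotone and $\Gamma\ge\varepsilon^M$ for some $M$. The arc defines a competitor of infinite fit whose difference from $\theta$ has finite order. This contradicts Theorem 1(b). □

**Proof of Proposition 1.** The positive statements follow from A.4 and the case $g=0$ of Lemma 2. The lower bound uses the algebraic solvability of underdetermined differential systems (compare Gromov, 1986, §2.3.8).

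Fix $\ell$, substitute $s_i=-\operatorname{div}v_i-v_i\ell$, and linearize the terms $k\le2$ of (7) in $v$. This gives an $|A|\times dK$ matrix $L$ over $\mathbb F[\partial_1,\dots,\partial_d][\varepsilon]$. Here $\mathbb F$ is the field of rational functions in $\ell$, $v$, and their formal derivatives.

This ring is a Noetherian domain, hence an Ore domain. Over an Ore domain, a homogeneous linear system with more unknowns than equations has a nonzero solution (Goodearl & Warfield, 2004). If $|A|<dK$, there is thus a nonzero column $Q$ with $LQ=0$. Cancel powers of $\varepsilon$ so that $Q|_{\varepsilon=0}\ne0$. Multiplying on the right by a high power of a common denominator makes all coefficients polynomial.

By polynomial approximation as in Lemma 2, some coefficient of $Q|_{\varepsilon=0}$ is nonzero at an interior point of $W$ for generic systems. Choose a smooth, compactly supported $\psi$ with $Q|_{\varepsilon=0}\psi\ne0$ there. Set $\tilde v=v+\varepsilon^3Q\psi$ and $\tilde g=0$, so that $\operatorname{ord}w=3$.

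For $\alpha\in A$, the part of $\Delta_\alpha$ that is linear in $w$ and has $k\le2$ vanishes. The nonlinear parts and the terms $k\ge3$ are $\mathcal O_6$. The fit is therefore at least $7$. If $A$ were lossless, the fit on the complete pair screen would also be at least $7$. Theorem 1(b) would give $\operatorname{ord}w\ge4$, a contradiction. □

### A.6 PROOF OF THEOREM 2

**Part (a).** Put $m=\min(a-1,2)$. By (7),

$$\Delta_\alpha=q_\alpha-\frac\varepsilon2\langle w_\alpha,p_\alpha\rangle-\frac\varepsilon2\tilde v_\alpha q_\alpha+\mathcal O_2.$$

The singles give $\operatorname{ord}q\ge\min(m,1)\ge m-1$. Hence, for all $k\ne l$,

$$\Delta_{e_k+e_l}-\Delta_{e_k}-\Delta_{e_l}=-\frac\varepsilon2b_{kl}(w)+\mathcal O_m. \tag{13}$$

It follows that $\varepsilon b_{kl}(w)=\mathcal O_m$ for $kl\in E$. Because $ij$ is linked, a nonzero polynomial multiple of $b_{ij}$ is a polynomial combination of the edge forms. Lemmas 1 and 2 give $\varepsilon b_{ij}(w)=\mathcal O_m$. Equations (13) and (5) finish the proof.

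**Part (b).** Work near an interior point where the relevant matrices have their generic ranks. Choose a smooth $y$, compactly supported there, with $b_{kl}(y)=0$ on $E$ and $b_{ij}(y)\not\equiv0$. Put $\lambda_k=-\langle y_k,p_k\rangle$ and $\xi=(\lambda,y,0)$. Then $F_\alpha(\xi)=0$ on $A_G$, while $F_\gamma(\xi)\not\equiv0$.

Set $\tilde\ell=\ell$, $\tilde s=s+\varepsilon\lambda$, and $\tilde v=v-2y$. For any $\xi=(\lambda,y,0)$ substituted in this way, (7) has the form

$$\Delta_\alpha=\varepsilon\Big(F_\alpha(\xi)+\sum_{1\le k<N}\varepsilon^kH_{\alpha,k}(\xi)\Big)+\mathcal O_{N+1}. \tag{14}$$

Each $H_{\alpha,k}$ is a polynomial in $\xi$ and its derivatives, with smooth coefficients and no constant term. Our choice of $\xi$ gives fit at least $3$ and query error of order $2$.

If $\sigma(G)=0$, the map $(\lambda,y)\mapsto(F_\alpha(\lambda,y,0))_{\alpha\in A_G}$ is onto and has a smooth local right inverse. Replace $\xi$ by $\sum_{k<N}\varepsilon^k\xi_k$, keeping the preceding choice as $\xi_0$. The coefficient of $\varepsilon^{k+1}$ in (14) is $F_\alpha(\xi_k)$ plus an expression in $\xi_0,\dots,\xi_{k-1}$. Use the right inverse to cancel these coefficients successively. All corrections are supported within the support of $\xi_0$. The fit becomes at least $N+2$, and the leading query error is unchanged.

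**Part (c).** Restrict to $z=\Omega p$. A linear dependence among the equations (9) must be a stress $\omega$ with $X(\omega,\cdot)=0$. By Lemma 4, it is zero. Thus the map $(\lambda,y,\Omega)\mapsto(F_\alpha)_{\alpha\in A_G}$ is onto near a generic interior point.

Since $\sigma(G)<\binom d2$, some $\Omega\ne0$ has $X(\cdot,\Omega)=0$ at that point. Equation (9) is then solvable for $y$. The kernel therefore has a smooth, compactly supported local section $\xi_0$ with $z\not\equiv0$.

Use the substitution (12). Because $\langle z_\alpha,p_\alpha\rangle=0$, it gives (14) with prefactor $\varepsilon^2$ and remainder $\mathcal O_{N+2}$. The same recursion produces arbitrarily large fit. Meanwhile $\tilde v-v$ converges to six times the nonzero $z$-component of $\xi_0$. □

### A.7 PROOF OF THEOREM 3

Write $A=A_G$. Differentiating (2) along the flow gives the exact identity

$$s_\alpha(x)-\langle v_\alpha(x),\nabla h_\alpha(x)\rangle=s_\alpha(T_{-\alpha}x). \tag{15}$$

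Its left side is linear in $(s(x),v(x))$, with observed coefficients. We show that this linear system is generically injective at every $x$, then propagate uniqueness along $\tau$.

**Step 1: a count.** For every subspace $U\subset\mathbb R^K$ of codimension $c\ge1$,

$$|A\setminus U|\ge(d+1)c+d. \tag{16}$$

Let $\pi$ be the quotient map by $U$. Partition the vertices with $\pi e_i\ne0$ into $k\ge c$ classes, identifying $i$ and $j$ when $\pi e_i=\pm\pi e_j$. Any remaining vertices form a null class. An edge between different classes has its code outside $U$.

If the null class is nonempty, edge connectivity gives at least $d(k+1)$ such edges. At least $k$ singles also lie outside $U$, which proves (16).

If the null class is empty, all $K\ge2d+2$ singles lie outside $U$. This settles $k=1$. For $k\ge2$, there are also at least $(2d+1)k/2$ crossing edges. Since $K\ge k/2+d$, the total is at least $(d+1)k+d$.

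**Step 2: injectivity.** Let $\mathcal Z$ be the algebraic set of tuples $(\zeta_\alpha)\in(\mathbb R^d)^A$ for which the equations $q_\alpha=\langle w_\alpha,\zeta_\alpha\rangle$ have a solution $u=(q,w)\ne0$.

Group these solutions by $U=\operatorname{span}\{\alpha\in A:u_\alpha=0\}$. There are finitely many such subspaces, all proper. If $U$ has codimension $c$, the unit vectors $u$ vanishing on it have $(d+1)c-1$ parameters. Each $\alpha\notin U$ imposes either an impossible equation or a nontrivial affine equation on its own variable $\zeta_\alpha$. By (16), $\mathcal Z$ has codimension at least $d+1$.

Replacing $\ell$ by $\ell+f$ adds $f\circ T_{-\alpha}-f$ to $h_\alpha$. Fix a closed ball $B$. The set of $f$ for which $(\nabla h_\alpha(x))_\alpha\notin\mathcal Z$ throughout $B$ is open.

For density, conditions 1 and 2 make $x$ and the points $T_{-\alpha}x$ distinct. Polynomials of degree at most $2|A|+1$ can have arbitrary gradients at these points. Add such a polynomial $\varphi$ to $f$, cut off outside a sufficiently large ball. The map $(x,\varphi)\mapsto(\nabla h_\alpha(x))_\alpha$ is then a submersion for $x$ near $B$. The preimage of $\mathcal Z$ has codimension greater than $d$, so its projection to $\varphi$ has measure zero. This proves density.

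Intersecting over a sequence of balls gives a residual set of $f$. For these $f$, the map

$$(q,w)\longmapsto\big(q_\alpha-\langle w_\alpha,\nabla h_\alpha(x)\rangle\big)_{\alpha\in A}$$

is injective at every $x$. Fix such an $f$.

**Step 3: agreement at infinity.** Suppose another shift at infinity has the same populations. Let $c_i,\tilde c_i$ be the two sets of constant velocities. For large $|x|$, the singles give $\rho_0(x-c_i)=\rho_0(x-\tilde c_i)$. If $c_i\ne\tilde c_i$, infinitely many disjoint translates of a small distant ball have the same positive mass. This contradicts integrability. Hence $u=(q,w)=(\tilde s-s,\tilde v-v)$ has compact support $\Sigma$.

**Step 4: layer stripping.** Subtracting the two versions of (15) gives

$$q_\alpha(x)-\langle w_\alpha(x),\nabla h_\alpha(x)\rangle=q_\alpha(T_{-\alpha}x)+\tilde s_\alpha(\tilde T_{-\alpha}x)-\tilde s_\alpha(T_{-\alpha}x).$$

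Gronwall's inequality, with the Lipschitz constant of $\tilde v_\alpha$, yields

$$|\tilde T_{-\alpha}x-T_{-\alpha}x|\le C\int_0^1|w_\alpha(T_{-t\alpha}x)|\,dt.$$

By Step 2 and compactness, every $x\in\Sigma$ therefore satisfies

$$|u(x)|\le C\sum_{\alpha\in A}\Big(|u(T_{-\alpha}x)|+\int_0^1|u(T_{-t\alpha}x)|\,dt\Big). \tag{17}$$

Suppose $\Sigma\ne\emptyset$. Put $\tau_0=\min_\Sigma\tau$ and

$$m(\eta)=\sup\{|u(x)|:\tau(x)\le\tau_0+\eta\}.$$

Then $m(\eta)>0$ for every $\eta>0$. By condition 1 and compactness, there is $c>0$ such that $\tau(T_{-t\alpha}x)\le\tau(x)-ct$ for $x\in\Sigma$, $t\in[0,1]$, and $\alpha\in A$.

Take $\eta<c$ and $x\in\Sigma$ with $\tau(x)\le\tau_0+\eta$. Its backward trajectories lie outside $\Sigma$ when $\eta/c<t\le1$. The endpoint terms in (17) thus vanish, and each integral is at most $(\eta/c)\,m(\eta)$. Consequently

$$m(\eta)\le\frac{C|A|\eta}{c}\,m(\eta),$$

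which is impossible for small $\eta$. Hence $\tilde v=v$ and $\tilde s=s$. The control densities agree, so $\tilde g=g$ as well. □
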